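# On Recognizing Ideal Formulations for Unions of Polytopes with Totally Unimodular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas gave a sufficient condition under which the convex hull of a union of polyhedra $\{x\ge 0 : Ax=d^i\}$ is obtained by averaging the right hand sides. The condition refers to all bases of $A$ and all averages. We observe that it holds exactly when the averaged system is ideal and, for affinely independent $d^i$, exactly when that system gives the convex hull. Our main result is that the condition can be decided in polynomial time if the polyhedra are bounded and the matrix formed by $A$ and the $d^i$ is totally unimodular. Neither the dimension nor the number of polyhedra is fixed. The problem is coNP-complete, already for two polyhedra, if boundedness is dropped or if only $A$ is totally unimodular. We also extend a recognition theorem of Berger, Carter and Seymour from digraphs to regular oriented matroids.

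## 1. The Result

Let $A$ be an $m\times n$ matrix, let $P(d):=\{x\in\mathbb R^n \mid Ax=d,\ x\ge0\}$, and suppose that the polyhedra $P_i:=P(d^i)$, $i\in T=\{1,\dots,t\}$, are nonempty. After deleting redundant rows we may assume that $A$ has rank $m$. The set $C:=\operatorname{conv}\bigcup_i P_i$ is closed, since the $P_i$ share their recession cone. Write $d(\lambda):=\sum_i\lambda_id^i$, and let $Q$ be the projection on the $x$-space of the solution set of

$$Ax=d(\lambda),\qquad \textstyle\sum_i\lambda_i=1,\qquad x\ge0,\ \lambda\ge0. \tag{1}$$

Clearly $C\subseteq Q$. The system (1) is *ideal* if $\lambda$ is a unit vector at each of its vertices.

Jeroslow [10] and Blair [4] gave the first conditions for $C=Q$, and Blair proved that deciding this equality is NP-hard. Balas [2] showed that $C=Q$ if, for every basis $B$ of $A$ and every convex combination $d(\lambda)$,

$$B^{-1}d(\lambda)\ge0\ \text{ implies }\ B^{-1}d^i\ge0\text{ whenever }\lambda_i>0. \tag{2}$$

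He verified (2) for network polyhedra with a common source or sink. Later, Vielma [16] characterized both idealness and the convex hull property by support functions. Kis and Horváth [11] and Qu and Lee [13] found further classes with ideal formulations. The general criteria range over all bases or all objective functions, so they do not provide an efficient test. We give such a test for polytopes with totally unimodular data.

We first determine what (2) expresses. This step is elementary and is close to the criteria of [4, 16].

**Theorem 1.** *(a) $C=Q$ if and only if, for every basis $B$ and every convex combination $d(\lambda)$,*

$$B^{-1}d(\lambda)\ge0\ \text{ implies }\ d(\lambda)\in\operatorname{conv}\{d^i \mid B^{-1}d^i\ge0\}. \tag{3}$$

*(b) The following are equivalent:*

- *condition (2) holds for all $B$ and $\lambda$;*
- *the system (1) is ideal;*
- *no extreme ray of $\{(x,\lambda)\ge0\mid Ax=d(\lambda)\}$ has two positive $\lambda$-components.*

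*If the $d^i$ are affinely independent, these are also equivalent to $C=Q$.*

**Proof.** Suppose $(B^{-1}d(\lambda),0)$ is a convex combination $\sum\mu_ix^i$ with $x^i\in P_i$. Then each $x^i$ with $\mu_i>0$ vanishes outside $B$, so $B^{-1}d^i\ge0$. This proves that (3) is necessary. Conversely, (3) puts every vertex of $P(d(\lambda))$ in $C$. Since $P(d(\lambda))$ and $C$ have the same recession cone, (a) follows.

If $(x,\lambda)$ is a vertex of (1), then $x=(B^{-1}d(\lambda),0)$ for some $B$. Under (2), $(x,\lambda)$ is the combination with weights $\lambda_i$ of the feasible points $((B^{-1}d^i,0),e_i)$, so $\lambda$ is a unit vector. Conversely, if (1) is ideal, every solution satisfies $x=\sum\lambda_ix^i$ with $x^i\in P_i$, and the argument above gives (2). The vertices of (1) are the normalized extreme rays with $\lambda\neq0$, which gives the third statement. Finally, for affinely independent $d^i$, (3) reduces to (2). ∎

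Our main result is the following.

**Theorem 2.** *Let the $P_i$ be bounded and let $(A,d^1,\dots,d^t)$ be totally unimodular. Then one can decide in polynomial time whether (1) is ideal and, if it is not, find $B$ and $\lambda$ violating (2). In particular, if the $d^i$ are also affinely independent, one can decide in polynomial time whether $C=Q$.*

*The same holds for bounded $P_i$ if $A$ is block diagonal and each block $A^k$, together with suitable positive multiples of the corresponding subvectors $d^{1k},\dots,d^{tk}$, forms a totally unimodular matrix.*

Section 2 contains the proof. In Section 3 we show that the problem becomes coNP-complete without boundedness, or if only $A$ is totally unimodular. For affinely dependent $d^i$ the algorithm still decides idealness, and a positive answer proves $C=Q$. We leave open the complexity of deciding $C=Q$ itself in that case.

## 2. The Recognition Algorithm

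Let $M$ be totally unimodular. A *cycle* of $M$ is a nonzero solution of $Mz=0$, $z\ge0$, with minimal support. We scale it to a 0-1 vector and identify it with its support. The following facts are standard [12, 14].

- A column in the span of linearly independent columns has coefficients $0,\pm1$.
- Every nonnegative integer kernel vector is a sum of cycles.
- A 0-1 kernel vector is a cycle if and only if its support has nullity one.

Theorem 2 will follow from

**Theorem 3.** *Let $M$ be totally unimodular and let $F$ be a set of columns meeting every cycle. One can decide in polynomial time whether some cycle contains at least two columns of $F$.*

Give weight 1 to the columns in $F$ and weight 0 to the others. Thus every cycle has weight $w(z)\ge1$. Call it *heavy* if $w(z)\ge2$. Zero columns lie in no heavy cycle, and we delete them.

We find cycles of weight 2 or 3 by dynamic programming over a decomposition of $M$. We then show that, if there are none, a lightest heavy cycle can be detected in a single piece of the decomposition. Decomposition was used to find undirected circuits through given elements by Fomin, Golovach, Lokshtanov and Saurabh [7] and, before them, by Gavenčiak, Král' and Oum [9].

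We use three known results.

**(R1)** (Seymour [15], Dinitz and Kortsarz [6]; see [7, Theorem 2].) A regular matroid can be written, in polynomial time, as the sum of matroids placed at the nodes of a tree. Each is graphic, cographic, or obtained from the rank 5 matroid $R_{10}$ by deletions and parallel extensions. Adjacent matroids share nothing, one element (which may be taken not to be a loop), or a three-element circuit. Other pairs are disjoint.

**(R2)** (Fortune, Hopcroft and Wyllie [8].) The vertex-disjoint paths problem is polynomially solvable for any fixed number of terminal pairs in acyclic digraphs. It is NP-complete for two pairs in general digraphs.

**(R3)** (Chen, Wein and Zhang [5, Theorem 1.1].) Given two vertices of a digraph with positive arc weights, one can decide in polynomial time whether some simple path from the first to the second is not a shortest path.

A matrix is *graphic* if its kernel is the circulation space of a digraph. Its cycles are then the directed cycles. It is *cographic* if its kernel consists of the potential differences $z_{ab}=y_b-y_a$ on the arcs of a connected digraph. Connectivity always ignores directions. A vertex set is *closed* if no arc leaves it, and its *cut* is then the set of entering arcs. The cycles of a cographic matrix are the cuts of those closed sets $S$ for which $S$ and its complement are nonempty and connected. Both classes are preserved by deleting, duplicating and negating columns.

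The degree-three property in the next lemma is a refinement due to Aprile and Fiorini [1].

**Lemma 4.** *After replacing $M$ by a matrix with the same kernel, one can find in polynomial time a tree and an assignment of the columns of $M$ to its nodes, as follows. Each edge has an "interface" of additional nonzero columns: none, one, or three with sum zero. Moreover:*

*(a) All the columns together form a totally unimodular matrix.*

*(b) The two sides of an edge, each taken with all interfaces at its nodes, have spans whose intersection is the span $U$ of the interface of that edge.*

*(c) The "local matrix" of a node, formed by its own columns and its interfaces, has rank at most 5, or is graphic, or is cographic with every three-column interface consisting of the arcs at a vertex of degree three.*

**Proof.** Glue the matroids of (R1) along their shared elements, but keep these elements. This is an iterated generalized parallel connection across points and triangles. It can be carried out over both GF(2) and the reals [12, §11.4], so the result is regular. By Camion's theorem [12, 14], a totally unimodular representation is computable in polynomial time and is unique up to row operations and column signs. Choose the signs to agree with $M$. This gives (a), (b), and (c) apart from the degree-three property.

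At a cographic node, keep one column from each class of equal or opposite columns. The corresponding connected graph $\Gamma_0$ is 3-edge-connected. Two of its three-edge cuts cannot cross. Indeed, submodularity would give all four corner sets cuts of size three, and the union of two corners would then have an even cut.

Suppose an interface is a cut whose shores $W,\overline W$ both have at least two vertices. Split the node into two nodes with graphs $\Gamma_0/W$ and $\Gamma_0/\overline W$, joined by a copy of that interface. Since the cuts do not cross, every old column and interface can be assigned to one of them. Their ranks add up to the old rank plus two, so (b) persists. The number $|V(\Gamma_0)|-2$ is divided into two positive parts, so there are only linearly many splits.

Every three-column interface at a cographic node is now the star of a vertex of $\Gamma_0$. If several edges at the node carry the same star, attach them instead to a new node of rank two, joined to the old node by one edge. Finally, restore the duplicate columns by subdividing edges of $\Gamma_0$, placing the copies that belong to a star next to its center. Loops of $\Gamma_0$ can be moved away from the centers. ∎

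The *roots* of an edge are its interface columns and their negatives. If $\dim U=2$ there are six roots, and each root $u$ is the sum of a unique pair of roots, denoted $u',u''$.

Fix an edge, and let $X$ and $X'$ be families of columns from its two sides. Copies, sign changes and roots are allowed in both. A *$u$-path* in $X$ is a set of linearly independent columns of $X$ whose sum is the root $u$. Appending the column $-u$ shows that every nonnegative integer combination of $X$ with sum $u$ is a $u$-path plus cycles. A path is *split* if $\dim U=2$ and its span contains $U$. Otherwise it is *simple*.

The next lemma is an oriented version of [7, Lemma 3.3].

**Lemma 5.** *(a) A split $u$-path is the disjoint union of a simple $u'$-path and a simple $u''$-path.*

*(b) A cycle in $X\cup X'$ that meets both families consists of a $u$-path in $X$ and a $(-u)$-path in $X'$, for some root $u$.*

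*(c) The union of two such paths is a cycle unless both are split. In that case it is the sum of two cycles.*

**Proof.** (a) The coefficient vectors of $u'$ and $u''$ on the path have entries $0,\pm1$ and add up to the all-ones vector. So they are 0-1 vectors partitioning the path. By independence, neither part spans $U$.

(b) The two parts of the cycle are independent and have sums $v$ and $-v$, with $0\ne v\in U$. Their spans meet in a line, because the cycle has nullity one. Hence one part, say $I$, has a span that meets $U$ only in the line through $v$.

This line contains a root. Otherwise $\dim U=2$, and we may express the interface columns $u_1,u_2,u_3$ in the independent set $I\cup\{u_1\}$. Each has coefficient $\pm1$ on $u_1$, contradicting $u_1+u_2+u_3=0$. The coefficients of a root on $I$ are $0,\pm1$, so $v$ itself is a root.

(c) The nullity of the union is the dimension of the intersection of the two spans. This is one unless both paths are split, and then (a) applies. ∎

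Consequently a cycle remains a cycle when one of its two paths is replaced by a simple path with the same sum. A split path may be replaced by any path with the same sum.

**Lemma 6.** *One can decide in polynomial time whether $M$ has a cycle of weight 2 or 3.*

**Proof.** For each $J\subseteq F$ of size 2 or 3, delete the columns in $F\setminus J$ and *mark* those in $J$. The unmarked columns contain no cycle. We seek a cycle through all marked columns.

Hang the tree from a node that owns a marked column. For any other node $\nu$, let $X_\nu$ consist of the remaining columns of $M$ in its subtree. Working upward, we answer two questions for each root $u$ of the edge above $\nu$: does $X_\nu$ have a $u$-path containing $J\cap X_\nu$, and does it have a simple one?

By Lemma 5, the first asks for a cycle through all marked columns after a marked column $-u$ is added to $X_\nu$. The second differs only if $\dim U=2$, and then we add the marked columns $-u',-u''$ instead. The original question, asked at the top node, has the same form. In each case some marked column lies outside the subtrees of the children.

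To answer such a question, replace the column set $Y$ of each child's subtree in turn.

If $Y$ has no marked column, replace it by unmarked copies of the roots $u$ for which it has a simple $u$-path. The only possible $u$-paths among roots are $\{u\}$, which is simple, and $\{u',u''\}$, which is split. The new family has a simple $u$-path exactly when $Y$ does. It also has some $u$-path exactly when $Y$ does, by Lemma 5(a) and because a $u'$-path plus a $u''$-path contains a $u$-path. So the answer is unchanged.

If $Y$ has a marked column, try each root $u$ for which $Y$ has a $u$-path containing $J\cap Y$. Replace $Y$ by a marked $u$ if there is a simple such path, and by marked $u',u''$ otherwise. By Lemma 5 the answer is yes exactly when it is yes for one of these choices. At most three children are of this kind.

We obtain a bounded number of instances with at most eight marked columns. Each consists of signed copies of columns of one local matrix. Its unmarked columns contain no cycle, since substituting paths for roots would give a cycle of unmarked original columns.

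In rank at most 5 we enumerate all sets of at most six columns. In the graphic case we try every cyclic order of the marked arcs and apply (R2) to the unmarked ones.

In the cographic case every nonempty cut of a closed set contains a marked arc. Hence every vertex reaches the head of a marked arc and is reached from the tail of one. Suppose the closed set $S$ gives a solution, and link two marked heads if some vertex of $S$ reaches both. The tail of any arc reaches everything its head reaches, and $S$ is connected. So the links connect all the marked heads.

Choose at most seven vertices of $S$ witnessing a spanning tree of links. Let $S_0\subseteq S$ consist of everything reachable from these vertices and the marked heads. Then $S_0$ is closed and connected. Its complement is connected too: each of its vertices is reached, outside $S_0$, from a marked tail, and these tails lie in the connected complement of $S$. Thus $S_0$ also gives a solution, and it suffices to test the sets reachable from at most fifteen vertices. ∎

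We turn to larger weights. Fix a node and an incident edge. For a root $u$, let $f(u)$ be the least weight of a $u$-path among the columns of $M$ beyond the edge, or $\infty$ if there is none. This is the value of a linear program, and $f(u)\le f(u')+f(u'')$ when $\dim U=2$. Call $u$ *essential* if $f(u)<\infty$ and either $\dim U=1$ or this inequality is strict.

For each $u$ with $f(u)<\infty$ we fix a *standard* $u$-path of weight $f(u)$.

- If $u$ is essential, take any lightest $u$-path. It is simple by Lemma 5(a).
- Otherwise take the sum of a lightest $u'$-path and a lightest $u''$-path. It has weight $f(u)$, so it contains no cycle and is a split $u$-path.

In the second case $u'$ and $u''$ are essential. Indeed, $u'=u+(-u'')$, and $f(u')=f(u)+f(-u'')$ would give $f(u'')+f(-u'')=0$. This is impossible because cycles have positive weight.

The *reduced matrix* of a node consists of its own columns and, for each incident edge, a *gadget* formed by the essential roots with weights $f$. Each own column also counts as a gadget. Substituting standard paths shows that every cycle of the reduced matrix has weight at least 1.

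A pair $\{u',u''\}$ in a gadget is *forbidden* if $u$ is in the gadget too. A cycle is *admissible* if it meets at least two gadgets and contains no forbidden pair. By Lemma 5(b), an admissible cycle meets each gadget in nothing, in a single column, or in a pair $\{u',u''\}$ with $u$ not essential.

**Lemma 7.** *If some reduced matrix has a heavy admissible cycle, then $M$ has a heavy cycle. The converse holds if $M$ has no cycle of weight 2 or 3.*

**Proof.** Given an admissible cycle, replace its parts in the gadgets of the edges by standard paths, one at a time. Simple paths replace simple ones and split paths replace split ones. So we obtain a cycle of $M$ of the same weight.

For the converse, let $z$ be a heavy cycle of least weight $k\ge4$. Every lighter cycle has weight 1. Suppose $z$ crosses an edge, and write $z=p+q$ as in Lemma 5(b). Let $p^*,q^*$ be lightest paths on the respective sides with the same sums as $p,q$.

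If $w(p^*)<w(p)$, then $p^*+q$ is a sum of at most two cycles lighter than $z$, so $w(p^*+q)\le2$. If also $w(q^*)<w(q)$, then

$$k+1\le w(p+q)+w(p^*+q^*)=w(p^*+q)+w(p+q^*)\le4,$$

a contradiction.

Thus every edge has a side on which $z$ is zero or a lightest path. Direct the edge away from such a side. Some node $\nu$ has all its edges directed toward it.

Replace the nonzero parts of $z$ beyond these edges by standard paths, one at a time. The weight stays $k$. The vector stays a cycle, since a sum of two lighter cycles would have weight 2. Finally, replace each standard $u$-path by $\{u\}$ if it is simple and by $\{u',u''\}$ if it is split. The result is an admissible cycle of weight $k$ at $\nu$. ∎

**Lemma 8.** *At a graphic node one can decide in polynomial time whether a heavy admissible cycle exists.*

**Proof.** We first remove the forbidden pairs. A gadget containing one is a digraph on three vertices, and a forbidden pair is a path $x\to v\to y$ for which $xy$ is also an arc.

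We will add arcs to the gadget, retaining a three-vertex *core*, which is initially the whole gadget. Forbidden pairs refer only to the core. We maintain two properties, both true at the start: cycles in the core have positive weight, and

$$w(xy)<w(xv)+w(vy)\quad\text{whenever these three arcs are in the core.}\tag{4}$$

If the core has a forbidden pair, then some vertex is the middle of at least one two-arc path, and only of forbidden ones. To see this, let $a\to c\to b$ be forbidden. If $c$ does not qualify, then $bc$ and $ca$ are arcs and $ba$ is not. The only two-arc path through $a$ is then $c\to a\to b$, which is forbidden.

Let $c$ be such a vertex, and let $\delta>0$ be the minimum of $w(xc)+w(cy)-w(xy)$ over its two-arc paths. Make the following changes.

1. Move the ends at $c$ of all core arcs to a new vertex $c'$, which replaces $c$ in the core.
2. Subtract $\delta$ from the weights of the core arcs entering $c'$.
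3. Add to the gadget, outside the core, an arc $cc'$ of weight 0 and an arc $c'c$ of weight $\delta$.
4. Delete each arc $xy$ that attains the minimum.

The choice of $\delta$ preserves (4). If $x\to c\to y$ attains the minimum, the two possible two-arc core cycles through $c'$ have weights
$$w(cx)+w(xy)-w(cy)\quad\text{and}\quad w(xy)+w(yc)-w(xc),$$
in terms of the old weights. Both are positive by (4). A three-arc core cycle weighs at least as much as the old two-arc cycle avoiding $c$. So both properties persist.

The set of weights of admissible cycles is unchanged. A use of $xc$ becomes $x\to c'\to c$, a use of $cy$ becomes $c\to c'\to y$, and a use of a deleted arc $xy$ becomes $x\to c'\to y$. An admissible cycle using a deleted arc uses no other core arc, since $c\to x\to y$ and $x\to y\to c$ would be forbidden. Hence these substitutions preserve admissibility. Every new admissible cycle through $c'$ passes through it in one of these three ways, so they can be reversed.

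Each step deletes a core arc. After at most six steps per gadget no forbidden pair remains. The admissible cycles are now exactly the directed cycles not contained in a gadget, and all directed cycles have positive integer weight. Using shortest path potentials, we make all arc weights positive without changing any cycle weight.

For each arc $ab$, temporarily delete the arcs of its own gadget that enter $a$. Every remaining simple path from $b$ to $a$ forms an admissible cycle with $ab$, and every admissible cycle arises in this way for some arc. One of the cycles obtained for $ab$ is heavy exactly when a shortest path gives a heavy cycle or some simple path is not shortest. This is decided by (R3). ∎

**Lemma 9.** *At a cographic node as in Lemma 4(c) one can decide in polynomial time whether a heavy admissible cycle exists.*

**Proof.** We may assume that at least two gadgets are nonempty. The digraph of the reduced matrix arises from that of the local matrix by contracting, reversing or subdividing interface arcs. Each gadget comes from a single arc that is not a bridge, or from a minimal cut formed by the three arcs at a vertex. Hence the arcs outside a gadget form a connected subgraph that shares at most three vertices with it.

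Let $V$ be the set of vertices belonging to more than one gadget. By this connectivity, a kernel vector supported in one gadget has a potential that vanishes on $V$. Also, changing a potential at the vertices of a gadget outside $V$ adds a kernel vector supported in that gadget. So it does not change the gadget's column sum.

The *trace* of a closed set is its intersection with $V$, and its *weight* is the weight of its cut. For closed sets,

$$w(R\cap S)+w(R\cup S)=w(R)+w(S).\tag{5}$$

Call a closed set *lean* if it has least weight among the closed sets with its trace. Such a set can be computed gadget by gadget, since gadgets have bounded size.

For each $N\subseteq V$ with $|N|\le3$, compute a lean set $R_N$ with the same trace as the set reachable from $N$. Take each component $W$ of the complement of $R_N$, and each component $R'$ of the complement of $W$. Then $R'$ is closed and connected and has connected complement. Its cut is therefore a cycle, and it is contained in the cut of $R_N$. Call these polynomially many cycles *candidates*. Two claims finish the proof.

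*Every candidate is admissible.* Suppose the cut of a lean set $R$ contains a forbidden pair $\{u',u''\}$ or a cycle inside a gadget. Replace the pair by $u$, or remove the cycle. This gives a lighter nonnegative kernel vector. It has an integer potential $y$ that agrees on $V$ with the indicator of $R$. The set $\{v\mid y_v\ge1\}$ is closed and has the trace of $R$. Its cut is dominated by the lighter vector, a contradiction.

*If all candidates have weight 1, so do all admissible cycles.* Let an admissible cycle be the cut of $S$. By the definition of essential roots, its part in each gadget is the unique lightest nonnegative integer combination of gadget columns with that sum. Therefore a lean set that agrees with $S$ on the vertices of a gadget in $V$ agrees with $S$ on the whole gadget. In particular, $S$ is the only lean set with its trace.

Fix a gadget, let $N$ consist of its vertices in $S\cap V$, and put $R=R_N$. Since $S$ is closed, the trace of $R$ lies in $S$. Thus $R\cap S$ has the trace of $R$, and $R\cup S$ has the trace of $S$. By (5), $w(R\cup S)\le w(S)$, so $R\subseteq S$. It follows that $R$ agrees with $S$ on the chosen gadget.

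Let $W$ be the component of the complement of $R$ that contains the complement of $S$. The components of the complement of $W$ are closed subsets of $S$ of weight 1. Each vertex of $R$, and each arc within $R$, lies within one of them. Letting the gadget vary, we see that each vertex and each arc within $S$ lies within a closed subset of $S$ of weight 1.

If two such subsets intersect, their union and intersection both have weight at least 1. By (5) the union has weight 1. Since $S$ is connected, repeated unions give $w(S)=1$. ∎

**Proof of Theorem 3.** Construct the tree of Lemma 4 and apply Lemma 6. If there is no cycle of weight 2 or 3, Lemma 7 reduces the problem to finding a heavy admissible cycle at some node. Use Lemma 8, Lemma 9, or enumeration if the rank is at most 5. ∎

**Proof of Theorem 2.** Put $M=(A,-d^1,\dots,-d^t)$ and let $F$ consist of its last $t$ columns. Boundedness of the $P_i$ means that $F$ meets every cycle. By Theorem 1(b), the system (1) is ideal exactly when no cycle is heavy, and Theorem 3 decides this.

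If a heavy cycle exists, we find one by deleting columns for as long as one remains. Normalize it to a solution $(x,\lambda)$ of (1), and extend the support of $x$, which is independent, to a basis $B$. Since $(x,\lambda)$ is a vertex with fractional $\lambda$, the pair $B,\lambda$ violates (2).

If $A$ is block diagonal, (2) holds exactly when it holds in each block. Indeed, $P(d(\lambda))$ is nonempty, so a feasible basis of one block can be completed by feasible bases of the others. Within a block, positive scaling of the right hand sides does not affect the extreme ray condition of Theorem 1(b). So we apply the algorithm to each block. ∎

## 3. An Application: Network Polyhedra with Arbitrary Terminals

Let $A$ be the incidence matrix of a digraph $G$, and let $P_i$ be the set of flows of value $v_i>0$ from $s_i$ to $r_i$. Form $G^+$ by adding a *return arc* from $r_i$ to $s_i$ for each $i\in T$. Multiple network polyhedra, in the sense of [2], have several diagonal blocks of this kind.

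**Theorem 10.** *For nonempty (multiple) network polyhedra, (1) is ideal if and only if, in every block, no directed cycle of $G^+$ contains two return arcs. In that case $C=Q$. If every $G$ is acyclic, the condition can be tested in polynomial time.*

**Proof.** The reduction to blocks in the last proof does not use boundedness. In one block, $(A,-d^1,\dots,-d^t)$ is the incidence matrix of $G^+$ up to positive column scaling. So the extreme rays in Theorem 1(b) are the directed cycles of $G^+$. If every $G$ is acyclic, the $P_i$ are bounded and Theorem 2 applies. ∎

Balas's network theorem [2, Theorem 2] is the case in which the return arcs of each block share their head or their tail. In this purely graphic setting, the polynomial test can also be derived directly from (R3) or from [3].

Networks also show that (3) is strictly weaker than (2). Take all four arcs from two sources to two sinks, and let the $d^i$ be the four columns of $A$. Then $C=Q$ is the unit simplex, although $G^+$ has a cycle with two return arcs.

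They further show why Theorem 2 needs its two hypotheses.

**Theorem 11.** *For $t=2$, deciding whether $C=Q$ is coNP-complete in each of the following cases:*

*(a) $(A,d^1,d^2)$ is totally unimodular, and the $P_i$ may be unbounded;*

*(b) $A$ is totally unimodular, the $P_i$ are bounded, and $d^1,d^2$ are arbitrary integer vectors.*

**Proof.** If $d^1=d^2$, then $C=Q$. Otherwise $C=Q$ is equivalent to idealness, and a vertex with fractional $\lambda$ certifies failure.

(a) By (R2), it is NP-complete to decide whether a digraph with four distinct terminals has disjoint paths from $s_1$ to $r_2$ and from $s_2$ to $r_1$. Add the arcs $s_1r_1$ and $s_2r_2$. They cannot occur in such paths, and they make the two unit flow polyhedra nonempty. The paths exist exactly when a cycle of $G^+$ contains both return arcs.

(b) Take a subset sum instance with positive integers $a_j$ and target $0<\beta<\sum_j a_j$. Define two transportation polytopes by

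$$x_j+y_j=2a_j\ \text{ for all } j,\qquad \textstyle\sum_jx_j=2\beta\pm1,\qquad x,y\ge0.$$

The solution set of (1) is affinely isomorphic to $\{x\mid 0\le x\le2a,\ |\sum_jx_j-2\beta|\le1\}$. Its vertices with fractional $\lambda$ are those at which the last constraint is slack. These are the vertices of the box with $\sum_jx_j=2\beta$, which correspond to the solutions of the instance. ∎

## 4. Another Application: Cycles of Equal Weight

A digraph is *weightable* if its arcs have real weights under which every directed cycle weighs 1. Berger, Carter and Seymour [3] described the structure of these digraphs and obtained a polynomial recognition algorithm. Theorem 3 extends the algorithmic result to all regular oriented matroids.

**Theorem 12.** *Given a totally unimodular matrix $M$, one can decide in polynomial time whether some real vector $w$ satisfies $wz=1$ for every cycle $z$.*

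**Proof.** Use linear programming to delete the columns that lie in no cycle. The cycles then span the kernel, and every integer kernel vector is a difference of sums of cycles.

Find a basis of the kernel consisting of cycles. To do so, repeatedly maximize and minimize over $\{z\ge0\mid Mz=0,\ \mathbf 1z=1\}$ a linear function that vanishes on the cycles found so far but not on the kernel. Let $w$ be the unique vector that has value 1 on this basis and vanishes on a fixed column basis of $M$. Any solution agrees with $w$ on the kernel, so it suffices to test $w$.

The remaining entries of $w$ are its values on fundamental circuits, which are integer kernel vectors. We therefore reject unless $w$ is integral. We also reject unless $wz>0$ for all cycles, which is checked by linear programming.

By Farkas' lemma and total unimodularity, we can now find an integer vector $\pi$ with $w':=w+\pi M\ge0$. The vectors $w'$ and $w$ agree on cycles. Every column lies in a cycle, so we reject if an entry of $w'$ exceeds 1. Otherwise $w'$ is the indicator of a set $F$ meeting every cycle, and Theorem 3 completes the test. ∎
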